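# Functional BART without Sieves: A Direct Approach to Posterior Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional Bayesian additive regression trees (FBART) model a response curve by a sum of trees whose leaves carry B-spline expansions. Cao, He and Zhang derived an adaptive contraction rate for the FBART posterior by constructing sieves and applying the testing theory of Bayesian nonparametrics. We give a short, direct proof of their theorem, with the same prior, the ordinary posterior and the same rate, including the logarithmic factor. Completing a square and applying Jensen's inequality bounds the posterior risk by two prior quantities. One is controlled by a geometric series, and the other by the probability of a single box of coefficients. The proof uses no sieve, covering number, test or general contraction theorem. It also gives a bound in expectation and removes the regularity conditions on the design. One further lemma on splines covers the shape-constrained model.

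**MSC2020 subject classifications:** Primary 62F15, 62G20; secondary 62R10.

**Keywords:** BART, function-on-scalar regression, posterior contraction, posterior risk, shape constraints.

## 1 Introduction

Regression problems in which each response is a curve call for models that are flexible in the covariates and smooth along the curve. Cao et al. (2025) meet both requirements by attaching spline coefficients to the leaves of Bayesian additive regression trees (BART; Chipman et al., 2010). Their main theorem concerns a true regression map that is $\alpha$-smooth along the curve and $\beta$-Hölder in $p$ covariates. It states that, with $N$ observations in total, the FBART posterior contracts at the rate
$$
\varepsilon_n=N^{-\alpha\beta/\{\alpha(2\beta+p)+\beta\}}\log^{1/2}N, \tag{1}
$$
although the prior involves neither $\alpha$ nor $\beta$.

Contraction rates for Bayesian trees are usually derived from the testing theory of Ghosal and van der Vaart (2007); see Ročková and Saha (2019), Ročková and van der Pas (2020) and Jeong and Ročková (2023). One constructs a sieve, bounds its entropy, bounds the prior mass outside it, and bounds the prior mass near the truth. Cao et al. (2025) take this route, and they approximate the truth on a k-d tree under a regularity condition on the covariates. If the likelihood is raised to a power below one, the last of the four steps suffices (Bhattacharya et al., 2019), and this has been used for trees by Linero and Yang (2018) and Linero et al. (2026). That shortcut, however, changes the posterior.

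In this work, we obtain a comparably short argument for the ordinary posterior. Once the spline dimension and the trees are fixed, FBART is a linear model, so its likelihood ratio depends on the noise only through a projection. Completing a square then bounds the likelihood ratio over all leaf coefficients at once, with no need to truncate or discretize them. The sieve, its entropy bound, its remaining-mass bound and the testing theorem are replaced by one elementary inequality and a geometric series. The prior mass calculation remains, and it becomes easier when median splits are replaced by midpoint splits moved to observed values. The only results we quote are textbook properties of B-splines.

Two strands of earlier work are closest to our argument. The first controls posteriors through sums of fractional powers of prior probabilities (Zhang, 2006; Walker et al., 2007). Our Lemma 4.1 is a Gaussian counterpart of Corollary 3.3 of Zhang (2006), and both the form of the bound and the use of Jensen's inequality come from that line of work. Zhang's bound requires a cover by sets of finite upper-bracketing radius. A nontrivial Gaussian linear model has infinite radius and would have to be subdivided, whereas our bound uses only its dimension. The second strand concerns collections of linear models. Projecting the noise onto each model and summing with weights is a standard device in model selection (Birgé and Massart, 2001). Posterior oracle inequalities for such collections were proved by Gao et al. (2020) for a specially designed elliptical Laplace prior, by Belitser and Nurushev (2019) for empirical Bayes constructions, and by Han (2021) through tests and local entropy. The inequality used here allows any prior within each model, so it applies to FBART as it stands.

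Sections 2 and 3 recall FBART and its shape-constrained version. Section 4 states three lemmas, deduces the main theorem and then treats shape constraints. Section 5 contains a short discussion. All remaining proofs appear in the Supplementary Material included at the end.

## 2 Methodology

### 2.1 Notation and model setup

Write $[j]=\{1,\dots,j\}$, and let $\mathbf b(j)$ be the $j$th entry of a vector $\mathbf b$. The observations are
$$
Y_i(t_{ij})=\Xi_0(t_{ij};\mathbf x_i)+\epsilon_{ij},\qquad i\in[n],\ j\in[m_i],
$$
where $\mathbf x_i\in[0,1]^p$ and $t_{ij}\in[0,1]$ are fixed, $m_i\ge1$, and the errors are independent $\mathcal N(0,1)$ variables. A regression map $\Xi$ sends $\mathbf x$ to the curve $\Xi(\mathbf x)=\Xi(\cdot\,;\mathbf x)$. Put $N=\sum_i m_i\ge n$ and
$$
d_n^2(\Xi,\Xi_0)=\frac1N\sum_{i,j}\{\Xi(t_{ij};\mathbf x_i)-\Xi_0(t_{ij};\mathbf x_i)\}^2 .
$$
We write $\pi_n$ for the prior, $\Pi_n$ for the posterior and $\mathbb E_0$ for expectation under $\Xi_0$.

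Let $\alpha>0$ and $\beta\in(0,1]$. The Hölder norm $\|f\|_{C^\alpha}$ controls the derivatives of $f$ up to order $\lceil\alpha\rceil-1$, together with the Hölder constant of the last one with exponent $\alpha-\lceil\alpha\rceil+1$. The class $\mathcal{HC}^{\alpha,\beta}$ consists of the maps $\Xi:[0,1]^p\to C^\alpha[0,1]$ that are $\beta$-Hölder with respect to this norm. Since the cube is bounded, each $\Xi_0\in\mathcal{HC}^{\alpha,\beta}$ satisfies, for some $H<\infty$ and all $\mathbf x,\mathbf x'$,
$$
\|\Xi_0(\mathbf x)\|_{C^\alpha}\le H,\qquad \|\Xi_0(\mathbf x)-\Xi_0(\mathbf x')\|_\infty\le H\|\mathbf x-\mathbf x'\|_2^\beta. \tag{2}
$$

As in Cao et al. (2025), the dimension $p$, the number of trees $K$ and the spline order $q\ge\alpha$ are fixed. Constants, including those implicit in $\lesssim$, $\asymp$ and "for large $n$", may depend on $p,K,q,\alpha,\beta,H$ and the constants of the prior. They do not depend on $n$, the design, the spline dimension or the depth of a node.

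### 2.2 Review of B-splines and functional tree maps

For $J\ge q$, let $\boldsymbol\phi=(\phi_1,\dots,\phi_J)^\top$ be the B-spline basis of order $q$ on $[0,1]$, taken left-continuous at $1$. Its knots $\xi_1\le\dots\le\xi_{J+q}$ are equally spaced, with each endpoint repeated $q$ times. We use the following classical facts (de Boor, 1978, Chapters IX–XII), whose constants depend only on $q$ and $\alpha$.

- **(B1)** The $\phi_j$ are nonnegative and sum to one. Hence $\|\boldsymbol\phi^\top\boldsymbol\mu\|_\infty\le\|\boldsymbol\mu\|_\infty$.
- **(B2)** For each $f\in C^\alpha[0,1]$, some $\boldsymbol\mu\in\mathbb R^J$ satisfies $\|\boldsymbol\phi^\top\boldsymbol\mu-f\|_\infty\lesssim J^{-\alpha}\|f\|_{C^\alpha}$.
- **(B3)** For all $\boldsymbol\mu\in\mathbb R^J$ and $j\in[J]$, we have $|\boldsymbol\mu(j)|\lesssim\sup_{t\in[\xi_j,\xi_{j+q}]}|\boldsymbol\phi(t)^\top\boldsymbol\mu|$.

A decision tree partitions $[0,1]^p$ by successive rules of the form $\mathbf x(j)\le z$ versus $\mathbf x(j)>z$, with $z\in\{\mathbf x_i(j)\}_{i=1}^n$. Given trees $\mathbf T_1,\dots,\mathbf T_K$, where $\mathbf T_k$ has leaves $D_k^1,\dots,D_k^{L_k}$, and vectors $\boldsymbol\mu_{k\ell}\in\mathbb R^J$, the functional additive tree map is
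$$
\Xi(\mathbf x)=\sum_{k=1}^K\sum_{\ell=1}^{L_k}\boldsymbol\phi^\top\boldsymbol\mu_{k\ell}\,\mathbb I_{D_k^\ell}(\mathbf x). \tag{3}
$$
We call $S=(J,\mathbf T_1,\dots,\mathbf T_K)$ its *structure*. The maps with structure $S$ form a linear space of dimension at most $v_S=J\sum_kL_k$.

### 2.3 Prior specification

The FBART prior of Cao et al. (2025, Section 4) first draws $J$, then $K$ independent trees, and finally independent leaf vectors $\boldsymbol\mu_{k\ell}\sim\mathcal N(\mathbf 0,\mathbf I_J/K)$. Each tree grows from its root, and a node at depth $d$ splits with probability $p_{\rm split}(d)$. For constants $r\ge0$ and $\gamma\in(0,\tfrac12)$,
$$
\log\pi_n(J)\asymp-J(\log J)^r,\qquad p_{\rm split}(d)\asymp\gamma^{J\log N+d}. \tag{4}
$$

A splitting node chooses a variable, and then an observed value, uniformly among those available. A node with no available rule is a leaf. It does not matter below whether rules creating an empty child count as available. We use only two features of this choice. A node has at most $pN$ possible rules. Also, a rule that cuts at one of the node's design points, and leaves design points on both sides, is chosen with probability at least $1/(pN)$.

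Since $\gamma^{\log N}\le N^{-\log2}$ and $\log 2>\tfrac12$, it follows from (4) that, for some $c>0$ and all large $n$,
$$
\pi_n(J)\lesssim e^{-cJ},\qquad p_{\rm split}(d)\le N^{-J/2}<\tfrac12\qquad\text{for all }J,d. \tag{5}
$$
In particular, the trees are almost surely finite.

## 3 Shape-Constrained FBART (S-FBART)

This section is not needed for the main theorem. Put $\Delta_0\boldsymbol\mu=\boldsymbol\mu$, and for $1\le s<q$ define
$$
(\Delta_s\boldsymbol\mu)(j)=(q-s)\,\frac{(\Delta_{s-1}\boldsymbol\mu)(j+1)-(\Delta_{s-1}\boldsymbol\mu)(j)}{\xi_{j+q}-\xi_{j+s}},\qquad j\in[J-s]. \tag{6}
$$
By the differentiation formula for splines (de Boor, 1978, Chapter X), $\Delta_s\boldsymbol\mu$ is the coefficient vector of $(\boldsymbol\phi^\top\boldsymbol\mu)^{(s)}$ in the B-spline basis of order $q-s$.

The S-FBART prior conditions each leaf vector on $\Delta_s\boldsymbol\mu_{k\ell}\ge\mathbf 0$ and keeps the distribution of $S$ unchanged. The values $s=0,1,2$ give nonnegative, increasing and convex curves, respectively. The constraint matrices in Lemma 3.1 of Cao et al. (2025) agree with $\Delta_0,\Delta_1,\Delta_2$ up to a positive factor in each row, so they define the same priors.

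## 4 Posterior Concentration Results

We begin with a risk bound that makes no reference to trees or splines.

**Lemma 4.1.** *Suppose that a prior $\pi$ draws $S$ from a countable set with probabilities $\pi(S)>0$, and then draws $\Xi$ from any distribution on a linear space of dimension at most $v_S$, where $v_S\ge1$. For $\delta\in(0,1)$, let*
$$
A_\delta=\sum_S\pi(S)^{1-\delta}e^{\delta v_S}.
$$
*Then, for every $\Xi_0$ and $\rho>0$, the posterior satisfies*
$$
\mathbb E_0\int d_n^2(\Xi,\Xi_0)\,d\Pi_n\le\frac{16}{\delta}\left[\frac{\rho^2}{2}+\frac1N\log\frac{A_\delta}{\pi\{d_n(\Xi,\Xi_0)\le\rho\}}\right].
$$

The next two lemmas bound the numerator and the denominator inside the logarithm.

**Lemma 4.2.** *For the FBART prior, there is a constant $\delta\in(0,1)$ such that $A_\delta\lesssim1$ for large $n$.*

**Lemma 4.3.** *For the FBART prior and any $\Xi_0$ satisfying (2), there is a constant $C$ such that, for large $n$,*
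$$
-\log\pi_n\{d_n(\Xi,\Xi_0)\le C\varepsilon_n\}\lesssim N\varepsilon_n^2 .
$$

Sections S.1–S.3 prove these lemmas. Together they give the main result, which contains Theorem 4.3 of Cao et al. (2025).

**Theorem 4.4.** *Let $\Xi_0\in\mathcal{HC}^{\alpha,\beta}$ with $0<\alpha\le q$ and $\beta\in(0,1]$, and let $\varepsilon_n$ be given by (1). Under the FBART prior, for every design and all large $n$,*
$$
\mathbb E_0\int d_n^2(\Xi,\Xi_0)\,d\Pi_n\lesssim\varepsilon_n^2. \tag{7}
$$
*Consequently, $\Pi_n\{d_n(\Xi,\Xi_0)>C_n\varepsilon_n\}\to0$ in probability under $\Xi_0$ whenever $C_n\to\infty$.*

*Proof.* Apply Lemma 4.1 with $\delta$ from Lemma 4.2 and $\rho=C\varepsilon_n$ from Lemma 4.3. This gives (7). Markov's inequality then gives $\mathbb E_0\Pi_n\{d_n(\Xi,\Xi_0)>C_n\varepsilon_n\}\lesssim C_n^{-2}\to0$. ∎

**Remark 4.5.** Cao et al. (2025) also assume that the covariates are regular (their Condition 4.1) and that $\max_i m_i/\min_i m_i$ is bounded. Neither assumption is needed here. The bound (7) is uniform over all maps satisfying (2). By convexity, it also bounds the risk of the posterior mean.

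The same proof covers S-FBART, because every good spline approximation of a strictly constrained curve satisfies the coefficient constraint. Related facts appear in Ghosal and van der Vaart (2017, Appendix E), and Lemma 4.5 of Cao et al. (2025) gives the existence of one such approximation.

**Lemma 4.6.** *Let $s\in\{0,1,2\}$, $s<\alpha\le q$ and $H,M,\kappa>0$. For all $J$ above a threshold depending only on these quantities, the following holds. If $\|f\|_{C^\alpha}\le H$, $f^{(s)}\ge\kappa$ on $[0,1]$ and $\|\boldsymbol\phi^\top\boldsymbol\mu-f\|_\infty\le MJ^{-\alpha}$, then $\Delta_s\boldsymbol\mu\ge\mathbf 0$.*

**Theorem 4.7.** *In the setting of Theorem 4.4, suppose that $\partial_t^s\Xi_0(t;\mathbf x)\ge\kappa>0$ for all $t$ and $\mathbf x$, where $s\in\{0,1,2\}$ and $s<\alpha$. Then both conclusions of that theorem hold under the corresponding S-FBART prior, with the threshold on $n$ depending also on $\kappa$.*

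This recovers Theorem 4.6 of Cao et al. (2025). Both statements are proved in Section S.4.

## 5 Discussion

The argument shows what each part of the prior contributes. Overfitting is controlled by the prior on structures alone, through Lemma 4.2. Each split adds $J$ coefficients and can be made in at most $pN$ ways, and the factor $\gamma^{J\log N}$ pays for both. The leaf prior enters only through the probability of one box, so its tails play no role. Theorem 4.4 therefore remains true for independent coefficients with any fixed positive continuous density, such as the Cauchy density.

The proof relies on Gaussian errors of known variance and on the empirical metric, which is the setting of the original theorem. Like that theorem, it concerns the splitting probability (4). It does not address the choice $a\gamma^d$ that Cao et al. (2025) use in computation.

## Supplementary Material

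### S.1 Proof of Lemma 4.1

Let $B=\{d_n(\Xi,\Xi_0)\le\rho\}$. We may assume that $\pi(B)>0$ and $A_\delta<\infty$. Stack the errors into $Z\sim\mathcal N(\mathbf 0,\mathbf I_N)$, and stack the values $(\Xi-\Xi_0)(t_{ij};\mathbf x_i)$ into $h\in\mathbb R^N$. With $\|\cdot\|$ the Euclidean norm, we have $\|h\|^2=Nd_n^2(\Xi,\Xi_0)$ and
$$
d\Pi_n=\frac{e^{\Lambda}\,d\pi}{\int e^\Lambda\,d\pi},\qquad \Lambda=Z^\top h-\tfrac12\|h\|^2,
$$
where integrals run over the pair $(S,\Xi)$. Jensen's inequality under $\Pi_n$ gives
$$
\frac{\delta}{16}\int\|h\|^2\,d\Pi_n\le\log\int e^{\Lambda+\delta\|h\|^2/16}\,d\pi-\log\int e^{\Lambda}\,d\pi. \tag{8}
$$

*The first integral.* Given $S$, the vector $h$ lies in a fixed subspace of dimension at most $v_S+1$, the extra dimension being due to $\Xi_0$. Let $P_S$ be the orthogonal projection onto this subspace, and put
$$
w_S=\frac{e^{v_S}}{\pi(S)},\qquad W=\sum_S w_S^{-1}e^{\|P_SZ\|^2/4}.
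$$
The chi-square moment generating function gives $\mathbb E_0e^{\|P_SZ\|^2/4}\le2^{(v_S+1)/2}\le e^{v_S}$, so $\mathbb E_0W\le1$. Completing the square and using the definition of $W$,
$$
\Lambda+\tfrac14\|h\|^2=(P_SZ)^\top h-\tfrac14\|h\|^2\le\|P_SZ\|^2\le4\log(Ww_S).
$$
Multiply by $\delta/4$, add $(1-\delta/4)\Lambda$, exponentiate and integrate. The result is
$$
\int e^{\Lambda+\delta\|h\|^2/16}\,d\pi\le W^\delta U,\qquad U=\int w_S^\delta\,e^{(1-\delta/4)\Lambda}\,d\pi. \tag{9}
$$
For $\lambda\in[0,1]$ we have $\mathbb E_0e^{\lambda\Lambda}=e^{-\lambda(1-\lambda)\|h\|^2/2}\le1$. Hence $\mathbb E_0U\le\sum_S\pi(S)w_S^\delta=A_\delta$.

*The second integral.* Let $\bar h$ be the mean of $h$ under $\pi(\cdot\mid B)$, which is a nonrandom vector. Restricting to $B$ and applying Jensen's inequality,
$$
\log\int e^\Lambda\,d\pi\ge\log\pi(B)+Z^\top\bar h-N\rho^2/2. \tag{10}
$$

Insert (9) and (10) into (8) and take expectations. Since $\mathbb E_0\log W\le0$, $\mathbb E_0\log U\le\log A_\delta$ and $\mathbb E_0Z^\top\bar h=0$, we obtain
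$$
\frac{\delta}{16}\,\mathbb E_0\int\|h\|^2\,d\Pi_n\le\log A_\delta-\log\pi(B)+N\rho^2/2 .
$$
Dividing by $N\delta/16$ completes the proof. ∎

### S.2 Proof of Lemma 4.2

Take $\delta=\min\{1/4,\,c/(2K)\}$ with $c$ as in (5), and fix $J$. There are at most $4^u$ binary tree shapes with $u$ internal nodes, and each has $u+1$ leaves. By (5), each such shape has probability at most $N^{-Ju/2}$. It can be equipped with splitting rules in at most $(pN)^u$ ways.

Apply the concavity bound $\sum_{i=1}^Ma_i^{1-\delta}\le M^\delta(\sum_ia_i)^{1-\delta}$ to the trees of each shape. Writing $L(\mathbf T)$ for the number of leaves, we get, for large $n$,
$$
\begin{aligned}
\sum_{\mathbf T}\pi_n(\mathbf T\mid J)^{1-\delta}e^{\delta JL(\mathbf T)}
&\le\sum_{u\ge0}4^u(pN)^{\delta u}N^{-(1-\delta)Ju/2}e^{\delta J(u+1)}\\
&\le e^{\delta J}\sum_{u\ge0}\big\{4(ep)^{1/4}N^{-1/8}\big\}^{Ju}\le2e^{\delta J}.
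\end{aligned}
$$
The $K$ trees are independent given $J$. Therefore
$$
A_\delta\le2^K\sum_J\pi_n(J)^{1-\delta}e^{\delta KJ}\lesssim\sum_Je^{-3cJ/4}e^{cJ/2}\lesssim1 .\qquad∎
$$

### S.3 Proof of Lemma 4.3

Put $\eta=\varepsilon_n/\log^{1/2}N$, so that $N\eta^2=\eta^{-1/\alpha-p/\beta}$. Choose $J=\lceil\eta^{-1/\alpha}\rceil$ and $b=\lceil\beta^{-1}\log_2(1/\eta)\rceil$. For large $n$ we have $J\ge q$ and
$$
J^{-\alpha}\le\eta,\qquad 2^{-b\beta}\le\eta,\qquad b+\log J\lesssim\log N,\qquad J2^{bp}+J(\log J)^r\lesssim N\eta^2. \tag{11}
$$
The bound on $J(\log J)^r$ holds because $\eta^{-p/\beta}$ is a positive power of $N$.

*The tree.* Start with the dyadic tree of depth $bp$, as in dyadic CART (Donoho, 1997), which bisects each coordinate $b$ times. Its leaves are cubes of side $2^{-b}$. Whenever a split sends all the design points of its node to one child, replace the node by that child's subtree. At each remaining split, lower the threshold to the largest value of the splitting variable among the node's design points that go left.

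Neither operation changes the grouping of the design points. We obtain a tree $\mathbf T$ of depth at most $bp$ with $L\le2^{bp}$ leaves. Each leaf contains a design point, and any two design points in the same leaf are within distance $\sqrt p\,2^{-b}$.

Every rule of $\mathbf T$ cuts at a design point of its node and leaves design points on both sides. As in Ročková and Saha (2019), we bound $\pi_n(\mathbf T\mid J)$ node by node. An internal node contributes at least a constant times $\gamma^{J\log N+bp}/(pN)$, and a leaf contributes at least $1/2$. Thus
$$
-\log\pi_n(\mathbf T\mid J)\lesssim LJ\log N. \tag{12}
$$

*The box.* Choose a design point in leaf $\ell$, and let $f_\ell$ be the true curve at that point. By (B2) and (B3), there is a vector $\boldsymbol\mu_\ell^*$ with $\|\boldsymbol\phi^\top\boldsymbol\mu^*_\ell-f_\ell\|_\infty\lesssim J^{-\alpha}$ and $\|\boldsymbol\mu_\ell^*\|_\infty\lesssim1$. Let $E$ be the event that $S=(J,\mathbf T,\dots,\mathbf T)$ and
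$$
\|K\boldsymbol\mu_{k\ell}-\boldsymbol\mu_\ell^*\|_\infty\le J^{-\alpha}\qquad\text{for all }k\in[K],\ \ell\in[L].
$$
On $E$, property (B1) gives
$$
\|\boldsymbol\phi^\top(K\boldsymbol\mu_{k\ell})-f_\ell\|_\infty\lesssim J^{-\alpha}. \tag{13}
$$
If $\mathbf x_i$ lies in leaf $\ell$, then $\Xi(\mathbf x_i)$ is the average over $k$ of the splines in (13). By (2) and (11),
$$
\|\Xi(\mathbf x_i)-\Xi_0(\mathbf x_i)\|_\infty\lesssim J^{-\alpha}+2^{-b\beta}\lesssim\eta\le\varepsilon_n .
$$
Hence $d_n(\Xi,\Xi_0)\le C\varepsilon_n$ on $E$.

Given the structure, $E$ confines each of $KLJ$ independent $\mathcal N(0,K)$ variables to an interval of length $2J^{-\alpha}$ inside a fixed bounded set. Each such interval has probability at least a constant times $J^{-\alpha}$. Combining this with (4), (11) and (12),
$$
-\log\pi_n(E)\lesssim J(\log J)^r+LJ\log N\lesssim N\eta^2\log N=N\varepsilon_n^2 .\qquad∎
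$$

### S.4 Proofs of Lemma 4.6 and Theorem 4.7

*Proof of Lemma 4.6.* Fix $j\in[J-s]$, and let $Q$ be the Taylor polynomial of $f$ of degree $s$ at $\xi_j$. Since $s<q$, we can write $Q=\boldsymbol\phi^\top\boldsymbol\nu$. Its $s$th derivative is the constant $f^{(s)}(\xi_j)$. The B-splines of order $q-s$ are linearly independent and sum to one, so every entry of $\Delta_s\boldsymbol\nu$ equals $f^{(s)}(\xi_j)\ge\kappa$.

Let $a=\min(\alpha,s+1)>s$. The interval $[\xi_j,\xi_{j+s+q}]$ has length $O(1/J)$, so Taylor's theorem gives $|f-Q|\lesssim J^{-a}$ on it. Hence $|\boldsymbol\phi^\top(\boldsymbol\mu-\boldsymbol\nu)|\lesssim J^{-a}$ there, with a constant that also depends on $M$. By (B3), $|\boldsymbol\mu(i)-\boldsymbol\nu(i)|\lesssim J^{-a}$ for $j\le i\le j+s$.

These are the only entries involved in $\{\Delta_s(\boldsymbol\mu-\boldsymbol\nu)\}(j)$, and every denominator in (6) is at least $1/J$. Therefore
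$$
(\Delta_s\boldsymbol\mu)(j)\ge\kappa-O(J^{s-a}),
$$
uniformly in $j$, $f$ and $\boldsymbol\mu$. The right side is positive for large $J$. ∎

*Proof of Theorem 4.7.* Lemma 4.1 allows any leaf prior, and Lemma 4.2 involves only the distribution of $S$. Both therefore apply to S-FBART. By (13) and Lemma 4.6, for large $n$ every leaf vector in the event $E$ of Section S.3 satisfies the constraint. On the constraint set, the conditioned normal density is at least the unconditioned one. Thus $E$ is at least as probable under S-FBART as under FBART, and Lemma 4.3 holds for S-FBART too. The proof of Theorem 4.4 now applies unchanged. ∎

## References

Belitser, E. and Nurushev, N. (2019). General framework for projection structures. arXiv:1904.01003.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics* 47, 39–66.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* 3, 203–268.

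Cao, J., He, S. and Zhang, B. (2025). Functional BART with shape priors: A Bayesian tree approach to constrained functional regression. arXiv:2502.16888.

Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics* 4, 266–298.

de Boor, C. (1978). *A Practical Guide to Splines*. Springer.

Donoho, D. L. (1997). CART and best-ortho-basis: A connection. *Annals of Statistics* 25, 1870–1911.

Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. *Annals of Statistics* 48, 2848–2878.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* 35, 192–223.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Han, Q. (2021). Oracle posterior contraction rates under hierarchical priors. *Electronic Journal of Statistics* 15, 1085–1153.

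Jeong, S. and Ročková, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. *Journal of Machine Learning Research* 24. arXiv:2008.06620.

Linero, A. R., Bose, S. and Murray, J. (2026). Bayesian additive distribution regression. arXiv:2603.06462.

Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *Journal of the Royal Statistical Society, Series B* 80, 1087–1110.

Ročková, V. and Saha, E. (2019). On theory for BART. *Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics*, 2839–2848.

Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Annals of Statistics* 48, 2108–2131.

Walker, S. G., Lijoi, A. and Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Annals of Statistics* 35, 738–746.

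Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2180–2210.
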